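# Lower Bounds for Returning the Best-Observed Point in Noisy Bayesian Optimization, and the Value of a Stopping Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization routines often finish by returning the point whose noisy observation was largest. The expected improvement algorithm of Nguyen et al. (2017) does so when it reaches either a maximum budget or a stopping condition. We determine how far such an algorithm can be improved by changing its acquisition function, incumbent and stopping condition. We assume Gaussian noise and an objective in an RKHS ball of the squared exponential or Matérn kernel on a cube.

For small $\epsilon$ and $\delta\le1/16$, let $N$ be the minimax number of evaluations needed to find an $\epsilon$-optimal point with probability $1-\delta$ when any point may be returned. Returning the best-observed point requires a maximum budget of $\Theta(N/\delta)$ when $1/\delta$ is polynomially bounded in $1/\epsilon$. It requires $\Theta(N\min\{\log(1/\delta),\epsilon^{-2}\})$ evaluations in expectation when $\log(1/\delta)$ is polynomially bounded in $1/\epsilon$. One algorithm attains both bounds.

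For the squared exponential kernel and objectives with quadratic growth, the optimal expected regret of the best-observed point is $T^{-1/2+o(1)}$ under a maximum budget $T$, but $T^{-1+o(1)}$ under an expected budget $T$.

## 1. Introduction

Tuning a learning algorithm or an engineering design means maximizing an expensive function $f$ from a few noisy evaluations. Bayesian optimization (BO) chooses these evaluations with a Gaussian process model and an acquisition function, commonly the expected improvement (EI) over an incumbent value.

Nguyen et al. (2017) advocate the best-observed value $y^{\max}$ as the incumbent, because it avoids the global maximization of the posterior mean used by Wang and de Freitas (2014). Their algorithm halts after $T$ iterations, or earlier if the largest EI falls below a threshold $\kappa$. It then returns $x_{\max}$, the point at which $y^{\max}$ was observed. For the squared exponential kernel they state a cumulative regret bound of order $\sqrt T$, up to logarithms, with polylogarithmic dependence on the failure probability $\delta$.

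That statement concerns the queried points, whereas the user receives $x_{\max}$. This leaves two questions. How good can $x_{\max}$ be if the rest of the algorithm is chosen optimally? And how much can a stopping condition save?

We answer both for Gaussian noise and RKHS balls of the squared exponential (SE) and Matérn kernels on $[0,1]^d$. Let $N$ be the optimal cost of finding an $\epsilon$-optimal point with probability $1-\delta$ when the output is unrestricted. For small $\epsilon$, $\delta\le 1/16$ and any fixed $A\ge1$, Theorem 4 gives the following orders, each tight up to constants.

| Output | Cost | Optimal order | Range |
|---|---|---|---|
| any point | maximum or expected | $N$ | all $\delta\le1/16$ |
| $x_{\max}$ | maximum | $N/\delta$ | $1/\delta\le\epsilon^{-A}$ |
| $x_{\max}$ | expected | $N\min\{\log(1/\delta),\epsilon^{-2}\}$ | $\log(1/\delta)\le\epsilon^{-A}$ |

In these ranges, no choice of acquisition function, incumbent or threshold gives the returned point a polylogarithmic dependence on $1/\delta$ in terms of the maximum budget. A stopping condition restores such a dependence in terms of the expected budget. It still pays an extra factor, which can be as large as $\epsilon^{-2}$.

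Stopping also changes the convergence exponent. For the SE kernel and objectives with quadratic growth, Theorem 8 shows that the optimal expected regret of $x_{\max}$ is $T^{-1/2+o(1)}$ with at most $T$ evaluations, and $T^{-1+o(1)}$ with $T$ evaluations on average.

The lower bounds have a common cause. A reliable algorithm must evaluate suboptimal points, and each such evaluation may set an unusually high record. The algorithm must then either return that point or wait until the record is broken. Algorithm 1 waits when necessary, and attains both best-observed rates in the table.

---

**Algorithm 1** Search, compare and repeat.

**Input:** accuracy $\epsilon$, failure probability $\delta$.

1. Run the search of Lemma 7 with parameters $(\epsilon/4,\delta/3)$ to obtain $\hat x$. Let $x^\circ$ be the current best-observed point.
2. Evaluate each of $\hat x$ and $x^\circ$ another $\lceil64\epsilon^{-2}\log(6/\delta)\rceil$ times. Stop if the new average at $x^\circ$ is at least the new average at $\hat x$ minus $\epsilon/2$.
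3. Let $n$ be the number of evaluations so far. Evaluate $\hat x$ until it is the best-observed point, but at most $\lceil3n/\delta\rceil$ times.

**Output:** $x_{\max}$.

---

## 2. Bayesian Optimization

Let $\mathcal X=[0,1]^d$. The kernel $k$ is either the SE kernel $\exp(-|x-x'|^2/(2l^2))$ or a Matérn kernel of smoothness $\nu>0$, with $k(x,x)=1$. The objective belongs to the ball $\mathcal F=\{f:\|f\|_k\le B\}$ of the reproducing kernel Hilbert space (RKHS), so $|f|\le B$. We write $f^*=\max f$ and $r_f(x)=f^*-f(x)$.

Observations are $y_t=f(x_t)+z_t$, where the $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. After rescaling we take $\sigma=1$.

An *algorithm* is any adaptive, possibly randomized rule for choosing $x_t$, together with an almost surely finite stopping time $\tau\ge1$ and an output. Initial design points count as evaluations. Unless stated otherwise, constants $c,C>0$ depend only on $d$, $k$, $B$ and the fixed parameters of the result in question. Throughout, $L=\log(1/\delta)$.

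**Gaussian tails.** Let $\phi$ be the standard normal density and $Q$ its upper tail. For real $m\ge2$, define $u_m$ by $Q(u_m)=1/m$, so that $0\le u_m\le\sqrt{2\log m}$. The Mills ratio bound $\phi(y)/Q(y)\le y^++1$ gives

$$Q(y+s)\ge Q(y)\,e^{-s(y^++s+1)}\qquad(y\in\mathbb R,\ s\ge0).\tag{1}$$

**Chebyshev nodes.** Let $\ell_1,\dots,\ell_q$ be the Lagrange polynomials for the $q$ Chebyshev nodes of $[0,1]$. Discrete orthogonality of the Chebyshev polynomials $\mathsf T_j$ gives

$$\sum_{i=1}^q\ell_i(v)^2=\frac1q\Big(1+2\sum_{j=1}^{q-1}\mathsf T_j(2v-1)^2\Big)\le2\qquad(0\le v\le1).\tag{2}$$

## 3. The Best-Observed Point as the Output

A *best-observed algorithm* returns the point $x_{\max}$ at which $\max_{t\le\tau}y_t$ was observed. Ties have probability zero.

For a given $f$ and $m\ge2$, define

$$\zeta_m=\min\{\tau,\ \inf\{t:y_t>f^*+u_m\}\},\qquad \lambda_m(r)=e^{-r(\sqrt{2\log m}+r+1)}.$$

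The event $\{t\le\zeta_m\}$ is determined before $y_t$ is observed. The next lemma charges each evaluation up to time $\zeta_m$ for the record it might set. It uses no property of the kernel.

**Lemma 1** *Fix $f$ and an algorithm, and write $r_t=r_f(x_t)$.*

*(a) If $\tau\le T$ and $m\ge2T$, then for every bounded measurable $g\ge0$,*

$$\mathbb E\,g(x_{\max})\ge\frac1{2m}\,\mathbb E\sum_{t\le\zeta_m}g(x_t)\lambda_m(r_t).$$

*(b) If $U\subset\mathcal X$ satisfies $\mathbb P(x_{\max}\in U)\le\delta$ for some $\delta\in(0,1)$, then for every $m\ge2$,*

$$\mathbb E\tau+m\ge\frac15\,\mathbb E\sum_{t\le\zeta_m}\mathbf 1\{x_t\in U\}\,\lambda_m(r_t)\min\{L,r_t^{-2}\}.$$

**Proof** We regard $z_t$ as defined for all $t$, including $t>\tau$.

(a) For $t\le T$, consider the event

$$\{t\le\zeta_m\}\cap\{z_t>u_m+r_t\}\cap\{z_s\le u_m\text{ for all }t<s\le T\}.$$

On it, $y_t$ is the only observation above $f^*+u_m$. Hence these events are disjoint, and $x_{\max}=x_t$ on the $t$-th one. Given the past and $x_t$, the last two conditions hold with probability at least $Q(u_m+r_t)(1-T/m)$. By (1), this is at least $\lambda_m(r_t)/(2m)$. Multiply by $g(x_t)\mathbf 1\{t\le\zeta_m\}$, take expectations and sum over $t$.

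(b) Write $\zeta=\zeta_m$ and $Y=y_\zeta-f^*$, and set

$$V=\frac{\mathbf 1\{x_\zeta\in U,\ u_m<Y\le u_{m/\delta}\}}{Q(Y)}\le\frac m\delta .$$

If $V>0$, then either $x_{\max}=x_\zeta\in U$, or a later observation exceeds $y_\zeta$. The noise of such an observation exceeds $Y$. Therefore

$$V\le\frac m\delta\mathbf 1\{x_{\max}\in U\}+\sum_{t\ge1}\mathbf 1\{\zeta<t\le\tau\}\,V\,\mathbf 1\{z_t>Y\}.$$

On $\{\zeta<t\le\tau\}$, both $V$ and $Y$ are known before $z_t$ is drawn, and $VQ(Y)\le1$. So the $t$-th summand has expectation at most $\mathbb P(t\le\tau)$. This gives $\mathbb EV\le m+\mathbb E\tau$.

On the other hand, summing over the possible values of $\zeta$,

$$\mathbb EV=\mathbb E\sum_{t\le\zeta}\mathbf 1\{x_t\in U\}\int_{u_m}^{u_{m/\delta}}\frac{\phi(y+r_t)}{Q(y)}\,dy .$$

Substitute $v=\log(1/(mQ(y)))$. Then $dv=\phi(y)\,dy/Q(y)$ and $y\le\sqrt{2\log m}+\sqrt{2v}$. Since $\phi(y+r)=\phi(y)e^{-ry-r^2/2}$, the integral is at least

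$$\lambda_m(r_t)\int_0^Le^{-r_t\sqrt{2v}}\,dv\ \ge\ e^{-\sqrt2}\lambda_m(r_t)\min\{L,r_t^{-2}\}.$$

Finally, $e^{-\sqrt2}>1/5$. ∎

### 3.1. Existing Convergence Analysis and Lower Bounds

Work on noisy EI has concentrated on the incumbent. Wang and de Freitas (2014) and Tran-The et al. (2022) analyze variants with posterior-mean incumbents. Under a Gaussian process prior, Wang et al. (2025) show that the best-observed incumbent gives either sublinear cumulative regret or a rapidly converging noisy simple regret. Kim et al. (2026) study the quality of the returned point when it maximizes the posterior mean. Our proofs use none of these upper bounds, nor the bound stated by Nguyen et al. (2017).

The closest lower bounds allow any output. Building on Scarlett et al. (2017), Cai and Scarlett (2021) show that $\Omega(\epsilon^{-2-d/\nu}L)$ evaluations are necessary for Matérn kernels. For the SE kernel on a sphere, Iwazaki (2026) obtains $\Omega(\epsilon^{-2}(\log\frac1\epsilon/\log\log\frac1\epsilon)^dL)$. Ma and Scarlett (2026) give a general regret lower bound in terms of the information gain. We include the unrestricted rate only as a baseline. Our contribution is the additional factors in the last two rows of the table, together with Theorem 8. The pattern of one base function and many perturbations, used in Section 4, comes from Cai and Scarlett (2021).

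Several other ideas precede ours. Bubeck et al. (2011) separate the sampling rule from the recommendation rule. Shamir (2013) shows that for quadratic objectives the average regret is of order $T^{-1/2}$, while the optimization error can be of order $T^{-1}$. Our two-point argument in Section 5 uses the same relation between information and regret. Astete-Morales et al. (2015) prove a related $T^{-1/2}$ barrier for evolution strategies by restricting their sampling, whereas we restrict only the output. Extreme bandits (Nishihara et al., 2016) also concern the most extreme observation, but they score that observation itself rather than the mean at its location.

### 3.2. Stopping at a Record

A natural stopping condition is to evaluate a trusted point until it holds the record. For independent, identically distributed observations, this wait has infinite mean (Chandler, 1952). Truncation makes the mean finite, and under Gaussian noise so does any positive advantage $\eta$ over the current holder.

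**Lemma 2** *Let $m\ge n\ge2$ be integers and $Z=\max_{t\le n}z_t$. For $\eta\in\mathbb R$, let $W=\min\{j\ge1:z_{n+j}>Z-\eta\}$.*

*(a) If $\eta\ge0$, then $\mathbb P(W>m)\le n/m$.*

*(b) If $\eta\ge-1/(2u_m+4)$, then $\mathbb E\min\{W,m\}\le2n(1+\log(m/n))$.*

*(c) If $\eta>0$, then $\mathbb EW\le n+n\int_{u_n}^\infty(y+1)e^{-\eta y}dy\le n(1+\eta^{-1}+\eta^{-2})$.*

**Proof** (a) If $W>m$, the largest of $z_1,\dots,z_{n+m}$ is among the first $n$. This has probability $n/(n+m)$.

(b) Given $Z$, the variable $W$ is geometric with mean $1/Q(Z-\eta)$. When $Z\le u_m$, inequality (1) gives $Q(Z-\eta)\ge Q(Z)/2$. When $Z>u_m$, we have $1/Q(Z)>m$. In both cases,

$$\mathbb E[\min\{W,m\}\mid Z]\le2\min\{m,1/Q(Z)\}.$$

Now integrate the bound $\mathbb P(1/Q(Z)>v)\le\min\{1,n/v\}$ over $0\le v\le m$.

(c) The event $Z-\eta\le u_n$ contributes at most $n$ to $\mathbb E[1/Q(Z-\eta)]$. For $y>u_n$, the density of $Z-\eta$ is at most

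$$n\phi(y+\eta)\le n\phi(y)e^{-\eta y}\le n(y+1)Q(y)e^{-\eta y}.$$

Divide by $Q(y)$ and integrate. ∎

## 4. Sample Complexity of the Best-Observed Point with a Stopping Condition

**Definition 3** *An algorithm is $(\epsilon,\delta)$-correct if, for every $f\in\mathcal F$, its output has regret at most $\epsilon$ with probability at least $1-\delta$. Among such algorithms:*

- *$N_{\rm free}$ is the infimum of $\sup_f\mathbb E_f\tau$ when any output is allowed;*
- *$N_{\rm budget}$ is the least $T$ for which a best-observed algorithm has $\tau\le T$;*
- *$N_{\rm stop}$ is the infimum of $\sup_f\mathbb E_f\tau$ over best-observed algorithms.*

Whatever its incumbent and threshold, the algorithm of Nguyen et al. (2017) can be $(\epsilon,\delta)$-correct only if its total budget is at least $N_{\rm budget}$ and its worst-case expected length is at least $N_{\rm stop}$.

Define

$$M(\epsilon)=\begin{cases}\epsilon^{-d/\nu}&\text{Matérn},\\[2pt] \big(\log\frac1\epsilon\big/\log\log\frac1\epsilon\big)^d&\text{SE},\end{cases}\qquad\qquad N_0=\frac{M(\epsilon)L}{\epsilon^2}.$$

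**Theorem 4** *In the setting of Section 2, fix $A\ge1$. There is $\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$ and $\delta\le1/16$, with constants independent of $\epsilon$ and $\delta$.*

1. *$N_{\rm free}=\Theta(N_0)$.*
2. *If $1/\delta\le\epsilon^{-A}$, then $N_{\rm budget}=\Theta(N_0/\delta)$.*
3. *If $L\le\epsilon^{-A}$, then $N_{\rm stop}=\Theta(N_0\min\{L,\epsilon^{-2}\})$.*

*Algorithm 1 attains the upper bounds in 2 and 3 simultaneously, for every $\delta\le1/16$.*

We need three lemmas. The first shows that the information required for a correct answer must be collected by time $\zeta_m$.

**Lemma 5** *Let $\delta\le1/16$. Suppose an algorithm with output $\hat x$ satisfies $\mathbb P_f(\hat x\in G)\ge1-\delta$ and $\mathbb P_{f+h}(\hat x\in G)\le\delta$. If $4\mathbb E_f\tau\le m<\infty$ and $\zeta_m$ is defined from $f$, then*

$$\mathbb E_f\sum_{t\le\zeta_m}h(x_t)^2\ge L/2 .$$

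**Proof** The event $E=\{\hat x\in G,\ \max_{t\le\tau}y_t\le f^*+u_m\}$ is determined at time $\zeta_m$. Under $f$, the expected number of observations above $f^*+u_m$ is at most $\mathbb E_f\tau/m\le1/4$. Thus $\mathbb P_f(E)\ge1/2$, while $\mathbb P_{f+h}(E)\le\delta$.

The Kullback–Leibler divergence between the two laws of the history up to time $\zeta_m$ equals $\frac12\mathbb E_f\sum_{t\le\zeta_m}h(x_t)^2$. By data processing, as in Kaufmann et al. (2016, Lemma 1), it is at least the binary divergence $\mathrm{kl}(\mathbb P_f(E),\mathbb P_{f+h}(E))$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, this is at least $L/2-\log2\ge L/4$. ∎

Lemma 1 will be applied to evaluations at suboptimal points. We therefore need instances in which the near-optimal points carry almost no information. This takes care for the SE kernel, whose functions are analytic and can be extrapolated from any open set.

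**Lemma 6** *Fix $K\ge1$. For all small $\epsilon$, there are functions $f_0,h_1,\dots,h_J$ with $J\ge cM(\epsilon)$, such that $f_0$ and every $f_0+h_j$ lie in $\mathcal F$. Writing $r_0=r_{f_0}$, $G=\{r_0\le\epsilon\}$ and $I=\sum_jh_j^2$, they satisfy:*

*(a) $r_{f_0+h_j}>\epsilon$ on $G$, for every $j$;*

*(b) $I\le\epsilon^K$ on $G$;*

*(c) $r_0\le\sqrt\epsilon$, $I\le C\epsilon^2$ and $Ir_0^2\le C\epsilon^4$ on $\mathcal X$.*

**Proof** *Case 1: Matérn kernel.* Fix a smooth function $\psi$, supported in $(0,1)^d$, with $0\le\psi\le1$ and $\max\psi=1$. Divide $\mathcal X$ into $n^d$ equal cubes, and let $\psi_0,\dots,\psi_{n^d-1}$ be the rescaled copies of $\psi$ on them.

The RKHS norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$, so $\|\psi_j\|_k\le Cn^\nu$. Take $n=\lfloor c\epsilon^{-1/\nu}\rfloor$ with $c$ small, and set $f_0=2\epsilon\psi_0$ and $h_j=4\epsilon\psi_j$ for $j\ge1$. The supports are disjoint, $G$ lies in the cube of $\psi_0$, and $r_0\le2\epsilon$. All the claims follow.

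*Case 2: SE kernel.* Let $w(x)=e^{-|x|^2/(2l^2)}$ and $w_0=\min_{\mathcal X}w$. We have

$$k(x,x')=w(x)w(x')\sum_\alpha \frac{x^\alpha x'^\alpha}{\alpha!\,l^{2|\alpha|}},$$

so a polynomial $p=\sum a_\alpha x^\alpha$ satisfies $\|wp\|_k^2\le\sum a_\alpha^2\,\alpha!\,l^{2|\alpha|}$. If $p$ has degree at most $4n$ in each variable, its Chebyshev expansion gives $|a_\alpha|\le C^n\|p\|_\infty$. For large $n$, it follows that

$$\|wp\|_k\le n^{3dn}\|p\|_\infty.\tag{3}$$

Let $n$ be the largest integer with $n^{3dn}\le\epsilon^{-1/4}$. Then $n\log n\sim\frac1{12d}\log\frac1\epsilon$. Hence $n^d\ge cM(\epsilon)$ and $n^{-13dn}\le\epsilon$ for small $\epsilon$.

Let $s=s(x)\in[0,1]$ be the average of the coordinates of $x$. Put $H=n^{7dK+1}$ and

$$f_0(x)=\epsilon\,w(x)\,(2-Hs)(1-s)^n .$$

Then $f_0^*=f_0(0)=2\epsilon$, and $r_0\le\epsilon(2+H(1-s)^n)$. Since $H$ is a fixed power of $n$, for small $\epsilon$ we have

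$$G\subset\{s\le1/H\},\qquad r_0\le\epsilon(2+H)\le\sqrt\epsilon,\qquad r_0\le3\epsilon\ \text{ on }\{s\ge1/8\}.\tag{4}$$

Among the $2n$ Chebyshev nodes of $[0,1]$, let $v_1,\dots,v_n$ be those above $1/2$. Let $\ell_i$ be the Lagrange polynomial of $v_i$ for the full set of $2n$ nodes, and define

$$q_i(v)=\ell_i(v)\big[1-(v/v_i-1)^2\big]^n .$$

This polynomial has degree less than $4n$, and $q_i(v_i)=1$. For $v\in[0,1]$ the bracket lies between $0$ and $\min\{1,4v\}$. By (2), $\sum_iq_i(v)^2\le2\min\{1,4v\}^{2n}$.

For $j\in\{1,\dots,n\}^d$, set

$$h_j(x)=\frac{6\epsilon}{w_0}\,w(x)\prod_{i=1}^dq_{j_i}(x^{(i)}),$$

where $x^{(i)}$ is the $i$-th coordinate. Some coordinate of $x$ is at most $s$, so

$$I\le C\epsilon^2\min\{1,4s\}^{2n}.\tag{5}$$

By (3), the norms of $f_0$ and $h_j$ are $O(\epsilon^{1/4})$, and hence at most $B/2$.

On $G$, (4) and (5) give $I\le C\epsilon^2n^{-14dKn}\le\epsilon^{K+2}$. This proves (b), and also shows that $f_0+h_j\le3\epsilon$ on $G$. At the point $(v_{j_1},\dots,v_{j_d})$ we have $f_0\ge-\epsilon$ and $h_j\ge6\epsilon$. Thus $\max(f_0+h_j)\ge5\epsilon$, which proves (a).

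The first two bounds in (c) follow from (4) and (5), as does the third when $s\ge1/8$. When $s<1/8$, we have $Ir_0^2\le C\epsilon^44^{-n}(2+H)^2\le C\epsilon^4$. ∎

The upper bounds use an unrestricted search with no superfluous logarithmic factor. It is a kernel version of median elimination (Even-Dar et al., 2006), and is derived in Appendix A.

**Lemma 7** *For small $\epsilon$ and $\delta\le1/16$, there is an $(\epsilon,\delta)$-correct algorithm with unrestricted output whose number of evaluations is deterministic and at most $CN_0$.*

We can now prove Theorem 4.

**Proof** *Lower bounds.* Choose $K$ so that $M(\epsilon)\epsilon^{-2-2A}\le\epsilon^{-K}$ for small $\epsilon$, and take the functions of Lemma 6. Consider an $(\epsilon,\delta)$-correct algorithm with $\mathbb E_{f_0}\tau\le S<\infty$. Put $m=4S$ and $\zeta=\zeta_m$. All expectations in the lower bounds are under $f_0$.

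By Lemma 6(a), Lemma 5 applies to each $h_j$. Summing over $j$ gives

$$\mathbb E\sum_{t\le\zeta}I(x_t)\ge JL/2.\tag{6}$$

Since $I\le C\epsilon^2$, we obtain $S\ge cN_0$. This is the lower bound in part 1.

In parts 2 and 3 the claimed rates are at most $\epsilon^{-K}$, so we may assume $S\le\epsilon^{-K}$. By Lemma 6(b), evaluations in $G$ then contribute at most $1\le JL/4$ to (6). Hence

$$\mathbb E\sum_{t\le\zeta}\mathbf 1\{x_t\notin G\}\,I(x_t)\ge JL/4.\tag{7}$$

Moreover, $r_0\le\sqrt\epsilon$ and $m\le4\epsilon^{-K}$ imply that $\lambda_m(r_0)\ge1/2$ on $\mathcal X$ for small $\epsilon$.

For part 2, let $\tau\le T$ and take $S=T$. By (7) and $I\le C\epsilon^2$, the expected number of evaluations outside $G$ up to time $\zeta$ is at least $cN_0$. Lemma 1(a), with $g$ the indicator of $\mathcal X\setminus G$, gives

$$\delta\ge\mathbb P(x_{\max}\notin G)\ge cN_0/T .$$

For part 3, the last two bounds in Lemma 6(c) imply

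$$\min\{L,r_0^{-2}\}\ge c\,\epsilon^{-2}\,I\,\min\{L,\epsilon^{-2}\}\qquad\text{on }\mathcal X.$$

Apply Lemma 1(b) with $U=\mathcal X\setminus G$, and then use (7):

$$5S\ge\mathbb E\tau+m\ge c\,\epsilon^{-2}JL\min\{L,\epsilon^{-2}\}\ge cN_0\min\{L,\epsilon^{-2}\}.$$

*Upper bounds.* Part 1 is Lemma 7. In Algorithm 1, the first two steps use a deterministic number $n\le CN_0$ of evaluations. With $m=\lceil3n/\delta\rceil$, we always have $\tau\le n+m\le CN_0/\delta$.

Let $E$ be the event that $r_f(\hat x)\le\epsilon/4$ and that the difference of the two averages in step 2 is within $\epsilon/4$ of $f(x^\circ)-f(\hat x)$. Lemma 7 and a Gaussian tail bound give $\mathbb P(E^c)\le2\delta/3$. After step 2, the record is held by $x^\circ$ or $\hat x$.

Suppose $E$ holds. If the algorithm stops in step 2, then $f(x^\circ)\ge f(\hat x)-3\epsilon/4$, so both points are $\epsilon$-optimal. Otherwise $f(x^\circ)\le f(\hat x)-\epsilon/4$. If $x^\circ$ still holds the record, its value is at most $f(\hat x)-\epsilon/4+\max_{t\le n}z_t$. So $\hat x$ takes the record within $W$ further evaluations, where $W$ is the variable of Lemma 2 with $\eta=\epsilon/4$.

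By Lemma 2(a), the failure probability is at most $2\delta/3+n/m\le\delta$. By Lemma 2(b) and (c),

$$\mathbb E\tau\le n+\mathbb E\min\{W,m\}+\delta m\le Cn\min\{L,\epsilon^{-2}\}.\tag{8}$$

∎

Some upper restriction on $L$ is necessary in part 3. If $\epsilon$ is fixed and $\delta\to0$, then $n\to\infty$ and the integral in Lemma 2(c) tends to zero. The first inequality in (8) then gives $\mathbb E\tau\le(5+o(1))n$. Thus the price of returning $x_{\max}$ first grows like $\log(1/\delta)$, levels off at order $\epsilon^{-2}$, and eventually falls back to a constant. An analysis that first lets $\delta\to0$ would miss this growth.

## 5. Convergence Rate at a Nondegenerate Maximum

The instances of Section 4 flatten as $\epsilon\to0$. We now show that stopping also matters near every fixed objective with a unique, nondegenerate interior maximum.

In this section $k$ is the SE kernel. For $a>0$, let $\mathcal F_a$ consist of the $f\in\mathcal F$ that have a maximizer $x^*$ with $r_f(x)\ge a|x-x^*|^2$ on $\mathcal X$.

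**Theorem 8** *Let $a_0>a>0$, and suppose $f_0\in\mathcal F_{a_0}$ has an interior maximizer and $\|f_0\|_k<B$. Put $D=\max r_{f_0}$. The following hold for large $T$, with constants that may also depend on $f_0$, $a_0$ and $a$.*

*1. Over best-observed algorithms with $\tau\le T$,*

$$c\,T^{-1/2}e^{-D\sqrt{(\log T)/2}}\ \le\ \inf\sup_{f\in\mathcal F_a}\mathbb E_f\,r_f(x_{\max})\ \le\ C\,T^{-1/2}(\log T)^{2d+5}.$$

*2. Over best-observed algorithms with $\sup_{f\in\mathcal F_a}\mathbb E_f\tau\le T$,*

$$c\,T^{-1}\ \le\ \inf\sup_{f\in\mathcal F_a}\mathbb E_f\,r_f(x_{\max})\ \le\ C\,T^{-1}(\log T)^{2d+6}.$$

*Both lower bounds remain valid if the supremum of the regret is restricted to $\|f-f_0\|_k\le CT^{-1/4}$. The second also holds for unrestricted outputs.*

A suitable $f_0$ exists for every sufficiently small $a$. An example is $\frac B2k(\cdot,x_0)$ with $x_0$ an interior point.

**Lemma 9** *For large $n$, there is a procedure with $n$ evaluations whose output $\hat x$ satisfies, for every $f\in\mathcal F_a$,*

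$$\mathbb P_f\big(r_f(\hat x)\le\rho_n\big)\ge1-n^{-2},\qquad \rho_n=C(\log n)^{2d+5}/n .$$

**Proof** Let $q=\lceil\log n\rceil$. By Lemma 10 in Appendix A, some polynomial $p$ of degree less than $q$ satisfies $\|f-p\|_\infty\le1/n$.

Spread the evaluations as evenly as possible over the $q^d$ tensor Chebyshev nodes. Let $\hat p$ be the tensor interpolant of the averages, and let $\hat x$ maximize $\hat p$. With probability at least $1-n^{-2}$, every average is within $C\sqrt{q^{d+1}/n}$ of the value of $p$ at its node.

By (2), the Lebesgue constant of the grid is at most $(2q)^{d/2}$. Hence $\|\hat p-p\|_\infty\le Cq^{d+1/2}/\sqrt n$. By Markov's inequality for derivatives of polynomials, $\hat p-p$ has Lipschitz constant $\Lambda\le Cq^{d+5/2}/\sqrt n$. Since $\hat p(\hat x)\ge\hat p(x^*)$,

$$r_f(\hat x)\le\frac2n+\Lambda|\hat x-x^*|\le\frac2n+\Lambda\sqrt{r_f(\hat x)/a}.$$

Therefore $r_f(\hat x)\le4/n+\Lambda^2/a$. ∎

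We now prove Theorem 8.

**Proof** *Upper bounds.* Run the procedure of Lemma 9. Then evaluate $\hat x$ until it holds the record, but at most $m=n^2$ times.

With probability at least $1-1/n$, the largest of $z_1,\dots,z_{n+m}$ is among the last $m$. On this event $f(x_{\max})\ge f(\hat x)$. Indeed, if $x_{\max}\ne\hat x$, then all $m$ repetitions were made, and $x_{\max}$ beat an observation at $\hat x$ that had larger noise. Consequently

$$\mathbb E\,r_f(x_{\max})\le\rho_n+2B(n^{-1}+n^{-2})\le C\rho_n .$$

If $r_f(\hat x)\le\rho_n$, the record after the search is at most $f(\hat x)+\rho_n+\max_{t\le n}z_t$. For large $n$, Lemma 2(b) applies with $\eta=-\rho_n$. Thus

$$\tau\le n+n^2,\qquad \mathbb E\tau\le n+2n(1+\log n)+n^{-2}m\le Cn\log n.$$

Take $n=\lfloor\sqrt{T/2}\rfloor$ for part 1, and $n=\lfloor cT/\log T\rfloor$ for part 2.

*Lower bounds.* Let $x_0$ maximize $f_0$, and write $r_0=r_{f_0}$. With $w$ as in the proof of Lemma 6, define

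$$h(x)=w(x)\big(x^{(1)}-x_0^{(1)}\big),\qquad f_\eta=f_0+\eta h .$$

The function $h$ lies in the RKHS, and $h^2\le r_0/a_0$.

We first check that $f_\eta\in\mathcal F_a$ for small $\eta>0$. Its norm is below $B$, and any maximizer $x_\eta$ tends to $x_0$ as $\eta\to0$. The Hessian of $f_0$ at $x_0$ has all eigenvalues at most $-2a_0$. Hence $f_\eta$ is $2a$-strongly concave on a fixed small ball around $x_0$, which gives the growth condition there. Outside that ball,

$$r_{f_\eta}(x)\ge a_0|x-x_0|^2-C\eta\ge a|x-x_\eta|^2$$

for small $\eta$.

Next, $\nabla f_0(x_0)=0$, $h(x_0)=0$ and $\partial_1h(x_0)>0$. Moving from $x_0$ by a small multiple of $\eta$ in the first coordinate shows that $f_\eta^*\ge f_0^*+c_0\eta^2$ for some $c_0>0$. It follows that

$$r_{f_\eta}(x)\ge c_0\eta^2-\eta\sqrt{r_0(x)/a_0}.$$

With $c_1=\min\{c_0/2,\ a_0c_0^2/4\}$, we therefore have $r_{f_\eta}\ge c_1\eta^2$ on the set $G=\{r_0<c_1\eta^2\}$.

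Suppose an algorithm with $\mathbb E_{f_0}\tau\le T$ has expected regret at most $c_1\eta^2/16$ under both $f_0$ and $f_\eta$. By Markov's inequality, Lemma 5 applies with $\delta=1/16$ and $m=4T$. It gives

$$\mathbb E_{f_0}\sum_{t\le\zeta_m}r_0(x_t)\ \ge\ a_0\,\mathbb E_{f_0}\sum_{t\le\zeta_m}h(x_t)^2\ \ge\ \frac{a_0}{\eta^2}.\tag{9}$$

The left side is at most $DT$, so (9) is impossible for $\eta^2=a_0/(2DT)$. This proves the lower bound in part 2, for any output.

Now let $\tau\le T$ and let the output be $x_{\max}$. Lemma 1(a) with $g=r_0$, together with (9), gives

$$\frac{c_1\eta^2}{16}\ge\frac{\lambda_{4T}(D)}{8T}\cdot\frac{a_0}{\eta^2}.$$

This is impossible for $\eta^4=a_0\lambda_{4T}(D)/(c_1T)$. Since $\lambda_{4T}(D)\ge ce^{-D\sqrt{2\log T}}$, the lower bound in part 1 follows. In both parts $\eta=O(T^{-1/4})$, which gives the local statement. ∎

## 6. Conclusion

Under Gaussian noise, returning the best-observed point limits every acquisition function and incumbent. For SE and Matérn RKHS balls, and in the confidence ranges of Theorem 4, it multiplies the maximum budget by $\Theta(1/\delta)$ and the expected budget by $\Theta(\min\{\log(1/\delta),\epsilon^{-2}\})$. For SE objectives with quadratic growth, stopping at a record improves the exponent of the expected regret from $1/2$ to $1$, once cost is measured in expectation. Pairing the best-observed output with a stopping condition, as Nguyen et al. (2017) do, is therefore necessary for that output to be efficient in expectation. Our matching algorithms stop according to which point holds the record, and we do not claim that a threshold on EI attains the same rates.

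## Appendix A. Derivation of the Unrestricted Search

**Lemma 10** *For every $f\in\mathcal F$ and $n\ge1$, there is a polynomial $p$ of degree less than $n$ such that $\|f-p\|_\infty\le Cn^{-\nu}$ for the Matérn kernel, and $\|f-p\|_\infty\le(C/n)^{n/2}$ for the SE kernel.*

**Proof** Let $\mu$ be the spectral probability measure of $k$. Then $f(x)=\int b(\omega)e^{i\omega\cdot x}\mu(d\omega)$ for some $b$ with $\|b\|_{L^2(\mu)}\le B$. On $\mathcal X$, the Taylor polynomial of $e^{i\omega\cdot x}$ of degree $n-1$ has error at most $(e\sqrt d\,|\omega|/n)^n$.

For the SE kernel, substitute this polynomial for every $\omega$. The Cauchy–Schwarz inequality and $\int|\omega|^{2n}d\mu\le(Cn)^n$ give the bound.

For the Matérn kernel, substitute it when $|\omega|\le n/(2e\sqrt d)$, and substitute zero otherwise. Since $\mu(|\omega|>R)\le CR^{-2\nu}$, the error is at most $B(2^{-n}+Cn^{-\nu})$. In both cases, take real parts. ∎

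**Proof of Lemma 7** *Smoothing.* On the torus $(\mathbb R/2\pi\mathbb Z)^d$ with its uniform probability measure, let

$$F(\theta)=f\Big(\frac{1+\cos\theta_1}2,\dots,\frac{1+\cos\theta_d}2\Big).$$

Let $\Psi_n(v)=\sin^2(nv/2)/(n\sin^2(v/2))$ be the Fejér kernel, and let $V(\theta)=\prod_i(2\Psi_{2n}-\Psi_n)(\theta_i)$ be the de la Vallée Poussin kernel. Then $\|V\|_1\le3^d$, and convolution with $V$ fixes trigonometric polynomials of degree at most $n$ in each variable. By Lemma 10, we can choose $n$ with $n^d\le CM(\epsilon)$ such that $g=V*F$ satisfies $\|g-F\|_\infty\le\epsilon/8$.

*Estimation on one cell.* Divide $[0,\pi]^d$ into $n^d$ closed cubes of side $\pi/n$. Fix one such cell $\Gamma$, with center $\bar\theta$. Writing $|v|$ for distance to zero on the circle, the Fejér kernel satisfies

$$|\Psi_n(v)|+|\Psi_n'(v)|/n\le Cn(1+n|v|)^{-2}.$$

Let $\pi_\Gamma(\vartheta)$ be the probability density on the torus proportional to $\prod_in(1+n|\vartheta_i-\bar\theta_i|)^{-2}$. Then

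$$n^{-|\alpha|}\,|\partial^\alpha V(\theta-\vartheta)|\le C\pi_\Gamma(\vartheta)\qquad(\theta\in\Gamma,\ \alpha\in\{0,1\}^d).$$

Draw $\vartheta^1,\dots,\vartheta^m$ independently from $\pi_\Gamma$, observe $y_j=F(\vartheta^j)+z_j$, and put

$$\hat g(\theta)=\frac1m\sum_{j=1}^m\frac{y_j\,V(\theta-\vartheta^j)}{\pi_\Gamma(\vartheta^j)}.$$

Since $\mathbb Ey_j^2\le B^2+1$, each variable $n^{-|\alpha|}\partial^\alpha(\hat g-g)(\theta)$ with $\theta\in\Gamma$ has mean zero and variance at most $C/m$. The fundamental theorem of calculus, applied in each coordinate, gives

$$\sup_\Gamma|\hat g-g|\le C\sum_{\alpha\in\{0,1\}^d}\frac{n^{-|\alpha|}}{|\Gamma|}\int_\Gamma|\partial^\alpha(\hat g-g)| .$$

Hence $\mathbb E\sup_\Gamma|\hat g-g|\le C/\sqrt m$. With $m=O(\eta^{-2})$, the uniform error on $\Gamma$ is at most $\eta$ with probability at least $3/4$. The pointwise median of $O(\log(2/p))$ independent copies raises this probability to $1-p$.

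*Elimination.* Give cell $\Gamma$ the value $\max_\Gamma g$. In round $i=1,2,\dots$, estimate the value of every surviving cell with

$$\eta_i=\frac\epsilon{24}\Big(\frac34\Big)^i,\qquad p_i=\delta\,2^{-i-3}.$$

Keep the half with the largest estimates, rounding up, and continue until one cell remains.

Suppose the best surviving value drops by more than $2\eta_i$ in round $i$. Then either the estimate for the best cell was inaccurate, or the estimates for all retained cells were. By Markov's inequality, this has probability at most $p_i+2p_i$. So, with probability at least $1-3\delta/8$, the total drop is at most $2\sum_i\eta_i=\epsilon/4$.

Finally, estimate $g$ on the last cell to accuracy $\epsilon/8$, with failure probability $\delta/2$. Return the point of $\mathcal X$ corresponding to a maximizer of this estimate. With probability at least $1-\delta$, its regret is at most $\epsilon/4+2(\epsilon/8)+2(\epsilon/8)<\epsilon$. The number of evaluations is deterministic and at most

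$$C\epsilon^{-2}L+Cn^d\epsilon^{-2}\sum_{i\ge1}(8/9)^i(L+i)\le CN_0 .$$

∎

## References

S. Astete-Morales, M.-L. Cauwet, and O. Teytaud. Evolution strategies with additive noise: A convergence rate lower bound. In *Foundations of Genetic Algorithms*, 2015.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412(19), 2011.

X. Cai and J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. In *ICML*, 2021.

K. N. Chandler. The distribution and frequency of record values. *Journal of the Royal Statistical Society B*, 14(2), 1952.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. In *ICML*, 2026. arXiv:2602.17940.

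E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

H. Kim, J. Hong, and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

V. Nguyen, S. Gupta, S. Rana, C. Li, and S. Venkatesh. Regret for expected improvement over the best-observed value and stopping condition. In *ACML*, PMLR 77:279–294, 2017.

R. Nishihara, D. Lopez-Paz, and L. Bottou. No regret bound for extreme bandits. In *AISTATS*, 2016.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*, 2017.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

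H. Tran-The, S. Gupta, S. Rana, and S. Venkatesh. Regret bounds for expected improvement algorithms in Gaussian process bandit optimization. In *AISTATS*, 2022.

J. Wang, H. Wang, S. H. Ng, and C. G. Petra. Bayesian optimization with expected improvement: No regret and the choice of incumbent. arXiv:2508.15674, 2025.

Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.
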